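\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage[ruled,linesnumbered,vlined]{algorithm2e}
\newcommand{\E}{\mathbb{E}}

\title{Single-Exponential Smoothed Complexity of the Workflow
Satisfiability Problem with User-Independent Constraints of Bounded
Repair Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Smoothed Complexity of the Workflow Satisfiability Problem}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
The workflow satisfiability problem (WSP) is to assign $k$ steps to $n$
users so that given authorisations and constraints are respected. For
user-independent constraints, pattern backtracking solves it in
$2^{O(k\log k)}$ time, up to polynomial factors. We show that, for a large
class of such constraints, a little randomness in the authorisations
removes the factor $\log k$. We assume that the constraints have
\emph{repair degree} $\beta$. This number is bounded for all
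user-independent constraints of bounded scope size, for all at-least
constraints, and for at-most-$r$ constraints with bounded $r$. An adversary
chooses the constraints and, for each user and step, a probability in
$[\sigma,\tau]$; the authorisations are then drawn independently. We give a
deterministic polynomial-space algorithm that is correct on every input
and, for $n\ge 2k$, has a search tree of expected size at most
$(k+1)(50\beta\tau/\sigma)^k$. For fixed $\beta$, $\tau$ and $\sigma<1$,
and $2k\le n=O(k)$, the bound improves to $(\beta\tau/\sigma+o(1))^k$. The
algorithm lists all finest valid patterns, and for this task the latter
bound is optimal. In the same setting with $\beta=3$, pattern backtracking
can need $2^{\Omega(k\log k)}$ nodes under every branching heuristic. None
of these bounds relies on a complexity hypothesis.
\end{abstract}

\section{Introduction}\label{sec:intro}

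An organisation that runs a workflow must find a permitted user for each
step without breaking its business rules. Deciding whether this can be done
is the \emph{workflow satisfiability problem} (WSP), a basic question in
access control~\cite{WaLi}. An instance consists of a set $S$ of $k$
\emph{steps}, a set $U$ of $n$ \emph{users}, an \emph{authorisation list}
$A(u)\subseteq S$ for each $u\in U$, and a set $C$ of \emph{constraints}.
Each constraint has a \emph{scope} $T\subseteq S$ and specifies which
functions $T\to U$ are allowed. A \emph{plan} $\pi:S\to U$ is
\begin{itemize}
\item \emph{authorised} if $s\in A(\pi(s))$ for all $s\in S$;
\item \emph{eligible} if it satisfies all the constraints.
\end{itemize}
A plan with both properties is \emph{valid}, and the question is whether a
valid plan exists. The \emph{pattern} of a plan is the partition of $S$ in
which two steps share a block exactly when they get the same user.

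For example, let $S=\{s_1,s_2,s_3\}$, let $u_1$ and $u_2$ be authorised for
everything, let nobody else be authorised for anything, and require
$\pi(s_1)\ne\pi(s_2)$. Users are scarce, so $s_3$ has to join $s_1$ or
$s_2$, and there is a choice to make. Once a third user is authorised for
$s_3$, the steps can be kept apart and the choice disappears.

Wang and Li~\cite{WaLi} proposed $k$ as a parameter and showed that the
general problem is W[1]-hard. Most constraints used in practice are
\emph{user-independent}: whether they hold depends only on the pattern of
the plan. Examples are \emph{equals} and \emph{not-equals} constraints on
two steps, and \emph{at-most-$r$} and \emph{at-least-$r$} constraints on
the number of distinct users in a scope. Cohen et al.~\cite{CCGGJ} solved
the user-independent WSP in $O^*(2^{k\log k})$ time, where $O^*$ hides
factors polynomial in the input size. Karapetyan, Gagarin and
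Gutin~\cite{KGG} introduced \emph{pattern backtracking} (PB), which
enumerates patterns and tests each by bipartite matching. It needs only
polynomial space and was developed further in~\cite{KPGG}. Its time bound
is the Bell number, $2^{\Theta(k\log k)}$. Time $O^*(2^k)$ is known for
\emph{regular} constraints~\cite{CGY}, but this class already excludes the
at-least-3 constraints used in the experiments of~\cite{KGG}.

In the worst case the factor $\log k$ is hard to remove. The lower bounds
of~\cite{CCGGJ,GuWa} assumed the Exponential Time Hypothesis or its strong
form, whose refutation was reported in 2026; see~\cite{Gaspers,MIT}.
However, a $2^{o(k\log k)}$-time algorithm for scopes of size at most four
would still give one for $k\times k$ \textsc{Clique}~\cite{LMS}, which is
conjectured not to exist; see~\cite{MIT} and Section~\ref{sec:comparison}.
On the other hand, the experiments of~\cite{KGG,KPGG} solve instances with
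about 50 steps. They use random authorisations, whereas the reduction
of~\cite{GuWa} uses exactly prescribed ones. This raises the question of
whether the hardness survives a small perturbation of the authorisations.

We prove that, for constraints of bounded repair degree $\beta$ (defined in
Section~\ref{sec:patterns}), it does not. Our algorithm, \emph{Hall
Branching} (HB), starts with all steps apart and merges blocks only in
response to a violated constraint or a failed matching test. Suppose that
the constraints are fixed, that the authorisations are then drawn
independently with probabilities in $[\sigma,\tau]$, and that $n\ge2k$.
\begin{itemize}
\item HB runs in expected time $O^*((50\beta\tau/\sigma)^k)$ and polynomial
space (Theorem~\ref{th:main}). The bound holds at all densities, even when
$\sigma$ and $\tau$ tend to $0$.
\item For fixed $\beta$, $\tau$ and $\sigma<1$, and $n=\Theta(k)$, the
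largest possible expected size of its search tree is
$(\beta\tau/\sigma+o(1))^k$. So is the largest possible expected number of
finest valid patterns, all of which it outputs (Theorem~\ref{th:exact}). We
also obtain the exact rate for $n=\Theta(k^a)$, and the exact leading
exponent for polynomially small probabilities.
\item For fixed $\beta$ and $\sigma<1$, and $n=\Theta(k)$, the bound
$(\beta/\sigma+o(1))^k$ holds with high probability even if an adversary
sees the random authorisations, adds more, and only then chooses the
constraints (Theorem~\ref{th:adaptive}).
\end{itemize}
For instance, take any authorisation policy with $2k\le n=O(k)$ and flip
each entry independently with a fixed probability $\sigma\le1/2$. The
expected cost of the authorisations is then at most the odds
$(1-\sigma)/\sigma$ per step, asymptotically. PB itself does not enjoy such
a bound (Proposition~\ref{pr:pb}). For the authorisation generator
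of~\cite{KGG}, the cost per step tends to $1$ (Theorem~\ref{th:generator}).

The closest earlier result is due to Jonsson and Lagerkvist~\cite{JoLa},
who solve constraint satisfaction over any finite equality language in
single-exponential time. That is the WSP with bounded scopes, unlimited
users and no authorisation lists, and our treatment of violated constraints
follows their idea of identifying variables. The matching test comes
from~\cite{KGG}, and Hall's condition was used in~\cite{GKW} to reduce the
number of users. Smoothed analysis is due to Spielman and Teng~\cite{SpTe};
our count of finest patterns is in the spirit of Beier and V\"ocking's count
of Pareto optima~\cite{BeVo}. The new ingredients are branching on Hall
violators and its analysis, which combines Knuth's random probing of a
search tree~\cite{Knuth} with a gradual exposure of the authorisations.

\section{Patterns, Repair Rules and Random Authorisations}
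\label{sec:patterns}

From now on $n>k$ and all constraints are user-independent. Unless it is
called partial, a \emph{pattern} is a partition of the whole of $S$. It is
authorised, eligible or valid if it is the pattern of such a plan. We write
$Q\preceq P$, and call $Q$ \emph{finer} than $P$, if every block of $Q$
lies in a block of $P$. A valid pattern is \emph{finest} if no other valid
pattern is finer. For $\emptyset\ne B\subseteq S$ let
\[
 N(B)=\{u\in U: B\subseteq A(u)\}.
\]

\begin{definition}
Let $\beta\ge1$ be an integer. A \emph{repair rule of degree $\beta$} for
$C$ is a deterministic polynomial-time procedure, not using the
authorisations, that decides whether a given pattern $Q$ is eligible. If
$Q$ is not, it returns a list of at most $\beta$ pairs of distinct blocks
of $Q$ such that every eligible $P\succeq Q$ has both members of some
listed pair inside one block. We say that $C$ has \emph{repair degree}
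$\beta$ if it comes with such a rule.
\end{definition}

It is enough to answer with a list for one violated constraint. Hence the
degree of $C$ is at most the largest degree of its members, however many
there are. As usual, we assume that constraints can be checked in
polynomial time.
\begin{itemize}
\item Any constraint with a scope of size $q\ge2$ has degree $\binom q2$:
list all pairs of blocks that meet the scope.
\item A constraint that remains satisfied when blocks are split has degree
$1$: return the empty list. This covers not-equals constraints, and
at-least-$r$ constraints with any $r$ and any scope.
\item An at-most-$r$ constraint with any scope has degree $\binom{r+1}2$:
take $r+1$ blocks that meet the scope and list all their pairs. An equals
constraint has degree $1$.
\end{itemize}
In particular, the constraints used in~\cite{KGG} have degree $6$.

Let $0<\sigma\le\tau\le1$. We call the authorisations
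\emph{$(\sigma,\tau)$-random} if the events $s\in A(u)$ are independent and
their probabilities $p_{us}$ lie in $[\sigma,\tau]$. The constraints, the
repair rule and the $p_{us}$ are arbitrary, but are fixed before the
authorisations are drawn. Flipping each entry of a given policy with
probability $\sigma\le1/2$ is a case of $\tau=1-\sigma$. Adding each
missing entry with probability $\sigma$ is a case of $\tau=1$.

\section{The Hall Branching Algorithm}\label{sec:hb}

A \emph{state} is a pair $(Q,\rho)$, where $Q$ is a pattern and $\rho$ is
an injective map from some of its blocks to users, with $\rho(B)\in N(B)$.
These blocks are \emph{pinned} and the others are \emph{free}. We set
$L(B)=\{\rho(B)\}$ for a pinned block and $L(B)=N(B)$ for a free one.
Section~\ref{sec:hall} extracts a certificate from a failed matching test,
and Section~\ref{sec:branching} branches on it.

\subsection{Choosing a Hall Violator}\label{sec:hall}

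A family of blocks is \emph{matchable} if its members can be given distinct
users from their lists $L(B)$. This is a bipartite matching problem, as
in~\cite{KGG}. Fix an order of $S$ and number the blocks of $Q$ in the
order of their first steps. For an unmatchable family
$\mathcal F\subseteq Q$, let $H(\mathcal F)$ be the unmatchable subfamily
that minimises the sum of $2^i$ over the numbers $i$ of its blocks. To
compute it, scan $\mathcal F$ from the last block to the first and delete a
block whenever the remaining family is unmatchable.

\begin{proposition}\label{pr:hall}
Suppose that $Q$ is unmatchable, and let $H=H(Q)$. Then
\begin{enumerate}
\item[(a)] $H$ contains a free block, and $|\bigcup_{B\in H}L(B)|<|H|$;
\item[(b)] $H(\mathcal F)=H$ whenever $H\subseteq\mathcal F\subseteq Q$.
\end{enumerate}
\end{proposition}
\begin{proof}
The pinned blocks are matchable, so $H$ contains a free block. By Hall's
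theorem, some subfamily of $H$ has fewer users in its lists than it has
blocks. It is unmatchable, so it equals $H$ by minimality. Part (b) holds
because $H$ is the unique minimiser among all unmatchable subfamilies
of~$Q$. \qed
\end{proof}

Part (b) will let us identify the violator without reading the
authorisations of blocks outside $\mathcal F$.

\subsection{The Branching Algorithm}\label{sec:branching}

HB calls Algorithm~\ref{alg:hb} on the state whose blocks are the $k$
singletons, all free. The nodes of its \emph{search tree} are the calls.
An edge is either a \emph{repair move} or a \emph{Hall move}. The algorithm
does not need to know $\sigma$ or $\tau$. To decide satisfiability it may
stop at its first output, but we always analyse the whole tree.

\begin{algorithm}[tb]
\caption{Search$(Q,\rho)$}\label{alg:hb}
\uIf{$Q$ is not eligible}{
 \ForEach(\tcp*[f]{repair moves}){pair $\{B,B'\}$ listed by the repair rule}{
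  \uIf{both blocks are free}{
    recurse with $B,B'$ replaced by the free block $B\cup B'$\;}
  \ElseIf{one is pinned to a user $u$, the other is free, and
          $u\in N(B\cup B')$}{
    recurse with $B,B'$ replaced by $B\cup B'$, pinned to $u$\;}
 }
}
\uElseIf{$Q$ is matchable}{
 output $Q$ and the plan given by the matching\;}
\Else{
 \ForEach(\tcp*[f]{Hall moves}){choice of $u_B\in N(B)$ for all free
          $B\in H(Q)$}{
  recurse with each such $B$ pinned to $u_B$, and with blocks pinned to the
  same user merged\;}
}
\end{algorithm}

\begin{proposition}\label{pr:correct}
Every pattern output by HB is valid, and every finest valid pattern is
output. The search tree has depth at most $k$. HB uses polynomial time per
node and polynomial space.
\end{proposition}
\begin{proof}
An output pattern is eligible, and the matching gives an authorised plan
with this pattern. Every move reduces the number of free blocks, which
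bounds the depth. The children of a node can be generated one at a time in
polynomial time, which gives the time and space bounds.

Let $\pi$ be a valid plan with pattern $P$. Call a state \emph{consistent}
if $Q\preceq P$ and $\pi$ maps each pinned block $B$ to $\rho(B)$. The root
is consistent. If a consistent state is not eligible, some listed pair lies
in one block of $P$. Its members are not both pinned, since $\rho$ is
injective. If one is pinned, its user is authorised for both, since $\pi$
is authorised. So this pair gives a consistent child. If a consistent state
is eligible but unmatchable, choosing each $u_B$ as in $\pi$ gives a
consistent child. Hence HB outputs a valid pattern $Q\preceq P$, and $Q=P$
if $P$ is finest. \qed
\end{proof}

The output may contain repetitions and patterns that are not finest. It
always contains an optimum, among valid patterns, of any cost that does not
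increase when blocks are split. An example is the total penalty for soft
not-equals and soft at-least constraints, as in the Valued WSP~\cite{CGK}.

The \emph{critical blocks} of a node $v$ are the free blocks of the
violators used by the Hall moves on the path to $v$, each taken just before
it is pinned. Let $c(v)$ be the number of repair moves on this path.

\begin{lemma}\label{le:path}
The critical blocks $B_1,\dots,B_m$ of $v$ are pairwise disjoint, and
$c(v)+m\le k$. If $m\ge1$, then $|N(B_1)\cup\dots\cup N(B_m)|<m$.
\end{lemma}
\begin{proof}
A step in a pinned block never returns to a free block, which gives
disjointness. A repair move reduces the number of free blocks by one, and a
Hall move reduces it by the number of new critical blocks. This gives
$c(v)+m\le k$.

Follow the path, and let $Z$ be the union of the sets $N(B)$ over the
critical blocks so far. Every user in the range of $\rho$ lies in $Z$.
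Consider a Hall move whose violator $H$ has $j$ free blocks. Its lists
contain at most $|H|-1$ users, of whom $|H|-j$ belong to its pinned blocks
and are already in $Z$. So the move adds $j$ critical blocks and at most
$j-1$ users. \qed
\end{proof}

\section{Expected Size of the Search Tree}\label{sec:analysis}

A Hall move may have many children, but by Lemma~\ref{le:path} the critical
blocks have few authorised users in total. We show that, for random
authorisations, the low probability of this event offsets the number of
children.

\subsection{A Bound for All Densities}

First let the events $s\in A(u)$ be independent with arbitrary
probabilities $p_{us}$. Put $q_u(B)=\prod_{s\in B}p_{us}$ and
\[
 w_m(B)=\max_{Z\subseteq U,\ |Z|\le m}
 \Bigl(1+\sum_{u\in Z}q_u(B)\Bigr)
 \exp\Bigl(-\frac12\sum_{u\notin Z}q_u(B)\Bigr).
\]
For $0\le m\le k$, let $W_m$ be the maximum of $\prod_{i=1}^m w_m(B_i)$
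over pairwise disjoint nonempty sets $B_1,\dots,B_m\subseteq S$. Thus
$W_0=1$.

\begin{lemma}\label{le:key}
If $C$ has repair degree $\beta$, the expected number of nodes in the
search tree is at most
\begin{equation}\label{eq:key}
 (k+1)\,\beta^k\sum_{m=0}^k\binom{2k}{m}4^mW_m .
\end{equation}
\end{lemma}

The difficulty is that the critical blocks depend on the authorisations. A
union bound over the sets that may be critical, or even over the order in
which they are pinned, can cost $2^{\Theta(k\log k)}$. We record only one
bit for each free block at the time it is created.

\begin{proof}
Along any path, number the free blocks in order of creation. The singletons
get $1,\dots,k$, and each merge of two free blocks creates the next number.
Fewer than $2k$ numbers are used. Let $I(v)\subseteq\{1,\dots,2k\}$ be the
set of numbers of the critical blocks of $v$. Fix a set $I$ of size
$m\le k$. It suffices to show that the expected number of nodes with
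$I(v)=I$ is at most $(k+1)\beta^k4^mW_m$.

\smallskip\noindent\emph{A random walk.}
We define a walk on states that uses its own coins and reads the
authorisations gradually. To \emph{expose} a step $s$ is to learn, for all
$u$, whether $s\in A(u)$. The walk keeps a set $Z$ of users, initially
empty. Whenever it creates a free block $B$ whose number is in $I$, it
\emph{marks} $B$. This means that it exposes the steps of $B$, records
\[
 X=|N(B)|,\qquad Y=|N(B)\setminus Z|,
\]
adds $N(B)$ to $Z$, and stops if now $|Z|>m$. It first creates the
singletons one by one, and then repeats the following.
\begin{enumerate}
\item[(R)] If $Q$ is not eligible, choose $i\in\{1,\dots,\beta\}$
uniformly. Stop if the rule lists fewer than $i$ pairs, if the $i$th pair
contains a marked free block, or if both its blocks are pinned. If exactly
one is pinned, expose the other, and stop if the user of the pinned block
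is not authorised for it. Unless stopped, make the repair move for this
pair.
\item[(H)] If $Q$ is eligible, let $\mathcal F$ consist of the pinned
blocks and the marked free blocks. Stop if $\mathcal F$ is matchable.
Otherwise choose $u_B\in N(B)$ uniformly and independently for every free
$B\in H(\mathcal F)$, stopping if some $N(B)$ is empty. Then pin and merge
as in a Hall move.
\end{enumerate}
The walk ends after at most $k$ moves. Let $G$ be the event that it marks
exactly $m$ blocks and ends with $|Z|\le m$. Write $X_i,Y_i$ for the values
recorded at the $i$th marking. Let $R=\prod_{i=1}^mX_i$ on $G$, and $R=0$
otherwise.

\smallskip\noindent\emph{The mean of $R$ is small.}
Every decision of the walk depends only on its coins and the exposed steps.
While it runs, exposed steps lie only in pinned or marked blocks. A new
free block is an initial singleton or a union of two unmarked free blocks.
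Hence the marked blocks are disjoint, and each consists of unexposed steps
just before it is marked.

Condition on the history just before a block $B$ is marked. This fixes $B$
and $Z$, with $|Z|\le m$, and the events $u\in N(B)$ are independent with
probabilities $q_u(B)$. The variables $X'=|N(B)\cap Z|$ and $Y$ are
therefore independent. As $X=X'+Y\le(1+X')2^Y$,
\[
 \E[X4^{-Y}\mid\text{history}]
 \le\Bigl(1+\sum_{u\in Z}q_u(B)\Bigr)
     \prod_{u\notin Z}\Bigl(1-\frac{q_u(B)}2\Bigr)\le w_m(B).
\]
So the product of $X4^{-Y}/w_m(B)$ over the blocks marked so far is a
nonnegative supermartingale starting at $1$. Its final value $M$ has
$\E M\le1$. On $G$ we have $\sum_iY_i=|Z|\le m$, so $R\le4^mW_mM$. Thus
\begin{equation}\label{eq:R}
 \E R\le4^mW_m,
\end{equation}
where the expectation is over both the authorisations and the coins.

\smallskip\noindent\emph{The walk counts nodes.}
Now fix the authorisations. Let $v$ be a node with $I(v)=I$ and critical
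blocks $B_1,\dots,B_m$. As long as the walk follows the path to $v$, every
block it marks is one of the $B_i$. By Lemma~\ref{le:path}, it is not
stopped by the size of $Z$. No repair move on the path involves a marked
free block, because that block stays unchanged until a Hall move pins it.
At each Hall move on the path, the free blocks of $H(Q)$ are critical and
hence marked. Proposition~\ref{pr:hall}(b) then gives
$H(\mathcal F)=H(Q)$. Consequently the walk follows the whole path to $v$
with probability
\[
 \beta^{-c(v)}\Big/\prod_{i=1}^m|N(B_i)|.
\]
If it does so, it has marked all $m$ blocks and will mark no more, so $G$
holds and $R=\prod_i|N(B_i)|$. This event therefore contributes
$\beta^{-c(v)}\ge\beta^{-k}$ to the mean of $R$ over the coins. For
distinct nodes of the same depth these events are disjoint. There are at
most $k+1$ depths, so the number of nodes with $I(v)=I$ is at most
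$(k+1)\beta^k$ times that mean. Averaging over the authorisations and
using~\eqref{eq:R} completes the proof. \qed
\end{proof}

Suppose now that all $p_{us}\le\tau$, and that some $\ell>m$ users have
$p_{us}\ge\sigma$ for every $s$. For $|B|=j$ we get
\begin{equation}\label{eq:w}
 w_m(B)\le(1+m\tau^j)\,e^{-(\ell-m)\sigma^j/2}.
\end{equation}
Since $ze^{-z/2}\le1$ for $z\ge0$, the right-hand side is at most
$1+(\tau/\sigma)^jm/(\ell-m)$, which is at most
$(\tau/\sigma)^j\ell/(\ell-m)$. Hence
\begin{equation}\label{eq:W}
 W_m\le\Bigl(\frac\tau\sigma\Bigr)^k\Bigl(\frac{\ell}{\ell-m}\Bigr)^m .
\end{equation}

\begin{theorem}\label{th:main}
Let $n>k$, let $C$ have repair degree $\beta$, and let the authorisations
be $(\sigma,\tau)$-random. The expected number of nodes in the search tree
of HB is at most
\[
 (k+1)\Bigl(25\,\beta\cdot\frac\tau\sigma\cdot\frac n{n-k}\Bigr)^k .
\]
In particular, for $n\ge2k$, HB solves the WSP in expected time
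$O^*((50\beta\tau/\sigma)^k)$ and polynomial space.
\end{theorem}
\begin{proof}
Substitute~\eqref{eq:W} with $\ell=n$ into~\eqref{eq:key}, and use
$\sum_m\binom{2k}m4^m\le25^k$ and Proposition~\ref{pr:correct}. \qed
\end{proof}

\subsection{The Exact Rate of Growth}\label{sec:exact}

Fix $\beta$ and $a\ge1$, and let $n=n(k)$ satisfy $n\ge2k$ and
$n=\Theta(k^a)$. Consider all constraint sets of repair degree $\beta$ and
all probabilities in $[\sigma,\tau]$. Over these choices, let $T(k)$ be the
supremum of the expected number of nodes of HB, and let $F(k)$ be the
supremum of the expected number of finest valid patterns. By
Proposition~\ref{pr:correct}, $F(k)\le T(k)$.

\begin{theorem}\label{th:exact}
Under these assumptions, the following hold as $k\to\infty$.
\begin{enumerate}
\item[(i)] Let $\sigma<1$ and $\tau$ be fixed, and put
$\lambda=\max\{1,\tau\sigma^{-1/a}\}$. Then $F(k)$ and $T(k)$ are both
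$(\beta\lambda+o(1))^k$.
\item[(ii)] Let $\sigma=k^{-x}$ and $\tau=k^{-y}$, with fixed $x>0$ and
$0\le y\le x$, and put $\mu=\max\{0,\,1/\lceil a/x\rceil-y\}$. Then
$T(k)\le2^{O(k)}k^{\mu k}$. If $\mu>0$, then $F(k)$ and $T(k)$ are both
$k^{(\mu+o(1))k}$.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Upper bounds.}
Let $b$ be the least positive integer with $n\sigma^b\le12\ln k$, and let
$\Lambda=\max\{1,\tau k^{1/b}\}$. By~\eqref{eq:w} with $\ell=n$, a set $B$
of size $j$ has $w_m(B)\le(1+k\tau^j)e^{-n\sigma^j/4}$. For $j<b$ this is
at most $(k+1)k^{-3}\le1/k$. For $j\ge b$ it is at most $2\Lambda^j$, as
$k\le k^{j/b}$. At most $k/b$ disjoint sets have size $b$ or more, so
\[
 W_m\le2^{k/b}\Lambda^k\,k^{-\max\{0,\,m-k/b\}} .
\]
In case (ii), for large $k$, we have $b=\lceil a/x\rceil$ and
$\Lambda=k^\mu$, and~\eqref{eq:key} gives the claim. In case (i) we have
$b\sim a\ln k/\ln(1/\sigma)$, so $k/b=o(k)$ and $\Lambda\to\lambda$. The
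terms with $m\le2k/b$ contribute $2^{o(k)}\Lambda^k$ to the sum
in~\eqref{eq:key}. The other terms contribute at most
\[
 2^{k/b}\Lambda^k\sum_m\binom{2k}m\Bigl(\frac4{\sqrt k}\Bigr)^m
 \le2^{k/b}\Lambda^ke^{8\sqrt k}.
\]
Hence $T(k)\le(\beta\lambda+o(1))^k$.

\smallskip\noindent\emph{Constraints for the lower bounds.}
Let now $b$ be a positive integer with $b=O(\log k)$, to be chosen later.
Put $g=\lfloor k/(\beta b)\rfloor$ and $m=\beta g$. Form $g$ disjoint
\emph{batches} of $\beta b$ steps. In each batch choose $\beta$
\emph{anchors} and separate them pairwise by not-equals constraints. For
each other step $s$ of the batch, put an at-most-$\beta$ constraint on $s$
and these anchors. Bind the fewer than $\beta b$ leftover steps to the first
anchor of the first batch by equals constraints.

These constraints have repair degree $\beta$. If two anchors of a batch
share a block, return the empty list. Otherwise, if some step is not in a
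block with one of its permitted anchors, list the at most $\beta$ ways of
putting it there.

Call a pattern \emph{balanced} if it is eligible and has $m$ blocks, each
containing one anchor and $b-1$ other steps of that anchor's batch. In each
batch the number of choices is the largest of at most $(\beta b)^\beta$
multinomial coefficients that sum to $\beta^{\beta(b-1)}$. So the number
$D$ of balanced patterns satisfies
\begin{equation}\label{eq:D}
 D\ge\beta^{m(b-1)}(\beta b)^{-m}\ge\beta^{k-\beta b}(\beta^2b)^{-k/b}.
\end{equation}
We use the following observation.
\begin{quote}
($*$) If $Q$ is balanced, $P$ and $P'$ are eligible, $Q\preceq P$ and
$P'\preceq P$, then $Q\preceq P'$.
\end{quote}
Indeed, a non-anchor step of a batch shares its block of $P$ with exactly
one anchor of that batch, namely its anchor in $Q$. It must share its block
of $P'$ with the same anchor. The leftover steps are with the first anchor
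in every eligible pattern.

\smallskip\noindent\emph{A scarce pool of users.}
Let $r=\beta\lfloor g/\ln k\rfloor$. Choose a \emph{pool} of $r$ users and
give them probability $\tau$ for every step. Give all other users
probability $\sigma$. Fix a bijection from the anchors of the first
$r/\beta$ batches to the pool. It has at least $(r-\beta)^{m-r}$ extensions
$\psi$ that map all anchors into the pool and are injective on each batch.

A balanced pattern $Q$ and an extension $\psi$ define an eligible plan
$\pi$, which gives each block of $Q$ the user of its anchor. The pattern
$P$ of $\pi$ has exactly $r$ blocks. It determines $Q$, by restriction to
the batches. It also determines $\psi$, since each of its blocks contains
exactly one of the first $r$ anchors.

Consider the event that $\pi$ is authorised and $N(B)$ lies in the pool for
every $B\in Q$. Its probability is at least $\tau^k(1-\sigma^b)^{nm}$. On
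this event $P$ is a finest valid pattern. To see this, let $P'\preceq P$ be
valid. By ($*$), each block of $P'$ contains a block of $Q$ and so needs a
pool user. Thus $P'$ has at most $r$ blocks, and $P'=P$. We conclude that
\begin{equation}\label{eq:lower}
 F(k)\ge D\,(r-\beta)^{m-r}\,\tau^k\,(1-\sigma^b)^{nm}.
\end{equation}

In case (i), let $b$ be least with $n\sigma^b\le1$. In case (ii), let
$b=\lceil a/x\rceil$. In both cases $n\sigma^b=O(1)$, so the last factor
in~\eqref{eq:lower} is $2^{-O(m)}$. Also $m\sim k/b$, $r=o(m)$ and
$r=k^{1-o(1)}$, so $(r-\beta)^{m-r}=k^{(1-o(1))k/b}$. In case (ii) this
gives $F(k)\ge k^{(1/b-y-o(1))k}$, as required. In case (i), we have
$k^{1/b}\to\sigma^{-1/a}$, and $D\ge(\beta-o(1))^k$ by~\eqref{eq:D}. Hence
$F(k)\ge(\beta\tau\sigma^{-1/a}-o(1))^k$.

It remains to show that $F(k)\ge(\beta-o(1))^k$ in case (i). Take $b$
constant and all probabilities equal to $\sigma$. By ($*$) with $P=Q$, an
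authorised balanced pattern $Q$ is a finest valid pattern. Its blocks have
size at most $(\beta+1)b$. Assign users to them greedily. At least $k$ users
are unused at each stage, so this fails with probability at most
$k(1-\sigma^{(\beta+1)b})^k=o(1)$. Thus $F(k)\ge D/2$ for large $k$.
By~\eqref{eq:D}, $\liminf F(k)^{1/k}\ge\beta(\beta^2b)^{-1/b}$, and we let
$b\to\infty$. \qed
\end{proof}

Part (ii) shows that very little noise already has an effect. For
$2k\le n=O(k)$ and any fixed $0<\varepsilon<1$, about $k^\varepsilon$ extra
random users per step reduce the bound to $2^{O(k)}k^{k/2}$ or less.

Theorem~\ref{th:exact}(i) shows that no algorithm can list the finest valid
patterns with a smaller base. The factor $\lambda$ is also needed just to
decide satisfiability, if a constraint is available only through tests.

\begin{proposition}\label{pr:oracle}
In the setting of Theorem~\ref{th:exact}(i), let $\beta=1$ and $\lambda>1$.
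Suppose that one constraint is known only to remain satisfied when blocks
are split, and can be accessed only by testing patterns against it. Every
algorithm that never errs makes at least $(\lambda-o(1))^k$ tests in
expectation, for some choice of constraints and probabilities.
\end{proposition}
\begin{proof}
Use the construction for~\eqref{eq:lower}, which now has a single balanced
pattern $Q$. Let the hidden constraint require more than $r$ blocks. On the
event considered there for a map $\psi$, the workflow is unsatisfiable. If
the hidden constraint were changed to accept also the pattern $P$ of $\psi$,
it would still be preserved by splitting, and the workflow would be
satisfiable. So the algorithm must test $P$. Summing over $\psi$ gives the
right-hand side of~\eqref{eq:lower}. \qed
\end{proof}

\subsection{Constraints Chosen After the Noise}

Constraints may be designed with the authorisations in mind. The next
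result covers this case, in a semi-random model in the style of Blum and
Spencer~\cite{BlSp}.

\begin{theorem}\label{th:adaptive}
Fix $\beta$, $a\ge1$ and $0<\sigma<1$, and let $n\ge2k$ and
$n=\Theta(k^a)$. Draw each authorisation independently with probability
$\sigma$. With probability $1-o(1)$, for all lists containing those drawn
and for all constraint sets of repair degree $\beta$, the search tree of HB
has at most $(\beta\sigma^{-1/a}+o(1))^k$ nodes.
\end{theorem}
\begin{proof}
Let $j$ be the largest integer with $n\sigma^j\ge\ln^4k$, and let
$t=\lceil k/\ln^2k\rceil$. Consider the event that some $t$ disjoint
nonempty sets $B$, each of at most $j$ steps, have all their sets $N(B)$
inside one set of $k$ users. Its probability is at most
\[
 (t+1)^k\,n^k\,e^{-t(n-k)\sigma^j}
 \le\exp\bigl(O(k\ln k)-\tfrac12k\ln^2k\bigr)=o(1).
\]
Suppose that it does not occur. Adding authorisations cannot make it occur.
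By Lemma~\ref{le:path}, every node then has fewer than $t$ critical blocks
of size at most $j$. So it has at most $h=t+k/j$ critical blocks in all,
each with fewer than $k$ authorised users.

Walk down the search tree, choosing uniformly among $\beta$ list positions
for a repair move and among all children for a Hall move. Each node is
reached with probability at least $\beta^{-k}k^{-h}$. Hence the tree has at
most $(k+1)\beta^kk^h$ nodes. Finally, $k^h=(\sigma^{-1/a}+o(1))^k$ because
$j\sim a\ln k/\ln(1/\sigma)$. \qed
\end{proof}

\section{Comparison of the HB and PB Algorithms}\label{sec:comparison}

PB extends a partial pattern by one step at a time, trying every existing
block and a new one. We allow any rule for choosing the next step. We also
allow PB to discard a partial pattern whenever it is not authorised, or some
single constraint is violated by all its completions. This includes the
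pruning tests of~\cite{KGG}. Even so, noise does not make PB
single-exponential.

\begin{proposition}\label{pr:pb}
Fix $\sigma>0$, let $3$ divide $k$, and let $n\ge2k$. There is a set of
at-most and at-least constraints, of repair degree $3$, with the following
property. For any $(\sigma,\tau)$-random authorisations, with probability
$1-o(1)$, PB visits $2^{\Omega(k\log k)}$ nodes under every rule for
choosing the next step.
\end{proposition}
\begin{proof}
Split $S$ into triples and put an at-most-2 constraint on each. Add an
at-least-$(2k/3+1)$ constraint on $S$. No pattern is eligible, so PB
explores its whole tree. Let
$t=\lfloor k\min\{\sigma^6,1/20\}\rfloor$. By Chernoff's inequality and a
union bound, with probability $1-o(1)$ every set of at most six steps has at
least $n\sigma^6/2\ge t$ authorised users. Assume that this holds.

Call a step \emph{leading} if it is the first of its triple to be chosen on
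the current path. Follow the paths on which each non-leading step joins the
block of its leading step, the first $t$ leading steps open new blocks, and
the next $t$ leading steps join distinct blocks. End each path at the
$2t$th leading step. There are $t!$ such paths, with distinct end nodes.

Each partial pattern on them has at most $t$ blocks, each of size at most
six, so it is authorised. Each at-most constraint has a satisfying
completion. Completing by singletons gives at least $k-6t\ge2k/3+1$ blocks
for large $k$, so the at-least constraint has one too. Hence none of these
nodes is discarded. \qed
\end{proof}

The two algorithms and the two models compare as follows.
\begin{enumerate}
\item Both algorithms use polynomial space and the same matching test. When
the test fails, PB discards one pattern. HB uses the reason for the failure
to decide which blocks to branch on.

\item PB handles all user-independent constraints with a worst-case
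guarantee. Running the two algorithms in parallel retains that guarantee
together with the bounds above.

\item Under the conjecture that $k\times k$ \textsc{Clique} has no
$2^{o(k\log k)}$-time algorithm, neither the noise nor the bound on $\beta$
can simply be dropped. In that problem one has to choose a clique with one
vertex from each row of a graph on $\{1,\dots,k\}^2$. Following the
reduction in~\cite{GuWa}, take steps $x_1,\dots,x_k$ and $z_1,\dots,z_k$,
with the $z_c$ pairwise not equal. For each non-edge between $(i,c)$ and
$(j,d)$ with $i\ne j$, forbid that both $\pi(x_i)=\pi(z_c)$ and
$\pi(x_j)=\pi(z_d)$. These constraints have repair degree $1$. It remains
to ensure that only $k$ users are used. This can be done by authorising
only $k$ users. It can also be done by an at-most-$k$ constraint with
everybody authorised for everything, and then adding random authorisations
changes nothing.
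\end{enumerate}

\section{The Benchmark Authorisations}\label{sec:generator}

The experiments in~\cite{KGG} take $n=10k$ and treat the users
independently. The size of $A(u)$ is uniform in
$\{1,\dots,\lceil k/2\rceil\}$, and $A(u)$ is a uniformly random set of that
size. The entries of one list are not independent, so
Theorem~\ref{th:main} does not apply directly. Nevertheless, these
authorisations add nothing to the base of our bound.

\begin{theorem}\label{th:generator}
Fix $\beta$. For authorisations generated in this way, and any constraints
of repair degree $\beta$ chosen independently of them, the search tree of HB
has at most $(\beta+o(1))^k$ nodes in expectation.
\end{theorem}
\begin{proof}
Fix a small $\varepsilon>0$ and let $\tau=1/2+\varepsilon$. Consider the
auxiliary model in which each user draws $V_u$ uniformly from $[0,1]$ and is
then authorised for each step independently with probability $\tau V_u$.
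Given its size, $A(u)$ is again uniform. Uniformly in
$i\le\lceil k/2\rceil$, the probability that $|A(u)|=i$ is
\[
 \frac1\tau\int_0^\tau\binom ki p^i(1-p)^{k-i}\,dp
 =\frac{\Pr[\mathrm{Bin}(k+1,\tau)>i]}{\tau(k+1)}
 =\frac{1-o(1)}{\tau k}.
\]
For the generator this probability is at most $2/k$. So, for large $k$, the
expected tree size for the generator is at most $(1+3\varepsilon)^{10k}$
times that in the auxiliary model.

In the auxiliary model, apply Lemma~\ref{le:key} conditionally on the $V_u$.
The $\ell$th largest value $V_{(\ell)}$ has the beta distribution with
parameters $n-\ell+1$ and $\ell$. For $1\le\ell\le2k$ and $0\le y\le2k$
this gives
\begin{equation}\label{eq:order}
 \E\,V_{(\ell)}^{-y}=\prod_{i=0}^{\ell-1}\frac{n-i}{n-i-y}\le(4/3)^\ell .
\end{equation}
We may use~\eqref{eq:w} and~\eqref{eq:W} with $\sigma=\tau V_{(\ell)}$ for
any $\ell>m$.

For $1\le m\le\varepsilon k$, take $\ell=2m$. By~\eqref{eq:W}
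and~\eqref{eq:order}, $\E W_m\le2^m(4/3)^{2m}\le4^m$. The terms with
$m\le\varepsilon k$ thus contribute at most
$(32e/\varepsilon)^{\varepsilon k}$ to the expected sum in~\eqref{eq:key}.

For $m>\varepsilon k$, take $\ell=2k$ and write $V=V_{(2k)}$. Among any $m$
disjoint sets, at least $\varepsilon k/2$ have size at most
$2/\varepsilon$. If $V\ge1/100$, then by~\eqref{eq:w} each of these has
$w_m\le e^{-\Omega(k)}$, while every set has $w_m\le k+1$. Hence
$W_m\le e^{-\Omega(k^2)}$. If $V<1/100$, then~\eqref{eq:W} gives
$W_m\le2^kV^{-k}\le50^{-k}V^{-2k}$. By~\eqref{eq:order}, the last expression
has mean at most $25^{-k}$. As $\sum_m\binom{2k}m4^m\le25^k$, the terms with
$m>\varepsilon k$ contribute $O(1)$ in total.

The expected tree size is therefore
$O\bigl(k\beta^k(1+3\varepsilon)^{10k}(32e/\varepsilon)^{\varepsilon k}\bigr)$,
and we let $\varepsilon\to0$. \qed
\end{proof}

For the constraint types of~\cite{KGG} the bound is $(6+o(1))^k$, whatever
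the number and arrangement of the constraints.

\section{Conclusion}

For user-independent constraints of bounded repair degree and $n\ge2k$, a
constant amount of independent noise in the authorisations makes the WSP
solvable in expected single-exponential time and polynomial space. For
listing the finest valid patterns we found the exact base, which is
$\beta\tau/\sigma$ when $n=\Theta(k)$.

Two questions remain. For the decision problem we have shown only that the
factor $\lambda$ is necessary, and only with black-box access to a
constraint. An algorithm that stops at the first valid plan might do better
than the product $\beta\lambda$ when both factors exceed $1$. Also, our
results are asymptotic and we report no experiments. Whether branching on
Hall violators improves on PB at practical values of $k$ has yet to be
tested.

\begin{thebibliography}{99}
\bibitem{BeVo} Beier, R., V\"ocking, B.: Random knapsack in expected
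polynomial time. J. Comput. Syst. Sci. 69(3), 306--329 (2004)

\bibitem{BlSp} Blum, A., Spencer, J.: Coloring random and semi-random
$k$-colorable graphs. J. Algorithms 19(2), 204--234 (1995)

\bibitem{CCGGJ} Cohen, D., Crampton, J., Gagarin, A., Gutin, G., Jones, M.:
Iterative plan construction for the workflow satisfiability problem.
J. Artif. Intell. Res. 51, 555--577 (2014)

\bibitem{CGK} Crampton, J., Gutin, G., Karapetyan, D.: Valued workflow
satisfiability problem. In: SACMAT 2015, pp. 3--13 (2015)

\bibitem{CGY} Crampton, J., Gutin, G., Yeo, A.: On the parameterized
complexity and kernelization of the workflow satisfiability problem.
ACM Trans. Inf. Syst. Secur. 16(1), 4 (2013)

\bibitem{Gaspers} Gaspers, S.: A refutation of \#ETH via Ring CSPs, and its
algorithmic consequences. arXiv:2612.34699 (2026)

\bibitem{GKW} Gutin, G., Kratsch, S., Wahlstr\"om, M.: Polynomial kernels
and user reductions for the workflow satisfiability problem.
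arXiv:1409.7261 (2014)

\bibitem{GuWa} Gutin, G., Wahlstr\"om, M.: Tight lower bounds for the
workflow satisfiability problem based on the Strong Exponential Time
Hypothesis. arXiv:1508.06829 (2015)

\bibitem{JoLa} Jonsson, P., Lagerkvist, V.: Lower bounds and faster
algorithms for equality constraints. In: IJCAI 2020, pp. 1784--1790 (2020)

\bibitem{KGG} Karapetyan, D., Gagarin, A., Gutin, G.: Pattern backtracking
algorithm for the workflow satisfiability problem with user-independent
constraints. In: FAW 2015, LNCS 9130, pp. 138--149 (2015)

\bibitem{KPGG} Karapetyan, D., Parkes, A.J., Gutin, G., Gagarin, A.:
Pattern-based approach to the workflow satisfiability problem with
user-independent constraints. J. Artif. Intell. Res. 66, 85--122 (2019)

\bibitem{Knuth} Knuth, D.E.: Estimating the efficiency of backtrack
programs. Math. Comp. 29, 121--136 (1975)

\bibitem{LMS} Lokshtanov, D., Marx, D., Saurabh, S.: Slightly
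superexponential parameterized problems. SIAM J. Comput. 47(3), 675--702
(2018)

\bibitem{MIT} MIT Hardness Group, Brunner, J., Demaine, E.D., Frei, F.,
Gomez, T., Hecher, M., Li, J., Lynch, J.: ETH is dead, long live SH.
arXiv:2611.02650 (2026)

\bibitem{SpTe} Spielman, D.A., Teng, S.-H.: Smoothed analysis of
algorithms: why the simplex algorithm usually takes polynomial time.
J. ACM 51(3), 385--463 (2004)

\bibitem{WaLi} Wang, Q., Li, N.: Satisfiability and resiliency in workflow
authorization systems. ACM Trans. Inf. Syst. Secur. 13(4), 40 (2010)
\end{thebibliography}

\end{document}
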